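\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\boxalg}[1]{\par\vspace{2mm}\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\vspace{2mm}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}
\title{Logarithmic Regret for Message-Free On-Line Caching in Cellular Networks of Unknown Size and Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast base stations with overlapping cells can learn an optimal content placement without exchanging messages. Requests form stationary Poisson processes, and every content is in demand in every coverage region. A request goes to a uniformly chosen covering station that stores the content or, failing that, to a uniformly chosen covering station. Chattopadhyay, B{\l}aszczyszyn and Keeler attain the optimal time-average hit rate by Gibbs sampling. Their result for unknown demand gives no rate, and needs message exchange, a private area in each cell, a unique optimum and a cooling schedule tuned to the network. We remove these four requirements and obtain the optimal order of convergence. In our scheme a station knows only its own index, the catalogue, the cache size and a common clock. It observes only the requests sent to it, stores a content only upon a miss, and may leave memory unused. On every finite network, connected or not, the expected number of hits lost up to time $T$ against the exact optimum is $O(\log T)$. No bound on the number of stations, the rates or the overlaps is given to the scheme. We also show that no message-free scheme loses $o(\log T)$ on all two-station networks, even if each station knows its own cell exactly. The guarantee is asymptotic in $T$, and the scheme uses exhaustive search.
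\end{abstract}

\section{Introduction}
Caches at cellular base stations (BSs) relieve the backhaul by serving popular contents locally. In a dense deployment a user is often covered by several BSs, so the best contents for one cache depend on the caches around it. Good placement therefore calls for coordination, although neither the demand nor the pattern of overlaps is known in advance.

Chattopadhyay, B{\l}aszczyszyn and Keeler \cite{cbk} address this by running an annealed Gibbs sampler on virtual caches and letting the real caches follow as requests arrive. Their main result \cite[Theorems~3 and~5]{cbk} is that the time-average expected hit rate tends to its maximum. Equivalently, the \emph{regret}, the expected number of hits lost up to time $T$, is $o(T)$. When demand and topology are unknown, the result requires that (i) the BSs exchange virtual cache states and have consistent estimates of the demand in every coverage region, (ii) every cell has an area covered by no other cell, (iii) the optimal placement is unique, and (iv) the cooling constant lies below a threshold that depends on the size and the hit rates of the network. Convergence rates under learning, and location-dependent popularities, are left open there.

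\emph{We show that none of (i)--(iv) is needed, and that the regret can be made $O(\log T)$, which is the best order possible without messages. We assume stationary Poisson demand for all contents in all regions, uniform choice of the serving BS, distinct BS indices, a common clock, and the freedom to leave memory unused.} Our scheme is not a Gibbs sampler. The BSs influence one another through the traffic that their caches divert, and the hits lost in doing so are counted in the regret.

\subsection{Related Work}
Placement under known demand was studied in \cite{femto} and \cite{geo}. Besides \cite{cbk}, the paper \cite{ags} reaches the global optimum by annealing, with known popularities and messages between neighbours. For unknown demand, the authors of \cite{xts} prove logarithmic regret relative to an approximation oracle; their BSs know the overlap graph and share their placements. The policies of \cite{ln} and \cite{swiss} need no messages between BSs, but use information on the other copies available to the user. Global optimality is shown in \cite{swiss} in a parameter limit, under the characteristic time and exponentialization approximations.

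For general games, the rule of \cite{myp} selects welfare-maximizing profiles without communication, in the sense of stochastic stability and under an interdependence condition. The paper \cite{kds} obtains logarithmic regret with one broadcast bit per agent and round, assuming a unique maximizer. Closest to our method are the multi-player bandit algorithms of \cite{sic} and \cite{hct}, which achieve logarithmic regret by signalling through collisions. There any player can collide with any other. Here a BS does not know whom it can reach, how weakly, or whether any other BS exists.

We borrow signalling through actions from \cite{sic}. Making a cheap tentative decision and then confirming it is the principle of \cite{chernoff} and \cite{yi}. Our roll call uses pulse-position signalling, and the spreading of doubt resembles the spreading of discontent in \cite{myp}. The lower bound adapts the fooling-set argument of communication complexity \cite{kn}. The main new step is a set of tests by which a group of BSs certifies its placement although it cannot rule out overlaps with an unknown number of other BSs.

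\subsection{Organization and Our Contribution}
\begin{itemize}
\item Section~\ref{sec:model} sets up the model, in which popularities may depend on location.
\item Section~\ref{sec:learn} shows how the BSs build a common map of the network from their cache misses.
\item Section~\ref{sec:test} develops the tests of this map and states the main result, Theorem~\ref{thm:main}.
\item Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.
\end{itemize}

\section{System Model and Notation}\label{sec:model}
\subsection{Network Model}
The BSs are indexed by $\mathcal N=\{1,\dots,N\}$, and each covers a cell of finite positive area. For nonempty $s\subseteq\mathcal N$, let $\mathcal C(s)$ be the set of points covered by exactly the BSs in $s$. We call $s$ a \emph{region} if $|\mathcal C(s)|>0$. The set $\Psi(j)$ consists of $j$ and all BSs sharing a region with $j$, and $d:=\max_j|\Psi(j)|$. The \emph{components} of the network are those of the resulting overlap graph.

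\subsection{Content Request Process}
The contents $\mathcal M=\{1,\dots,M\}$ have equal size. For each content $i$ and region $s$, requests for $i$ from $\mathcal C(s)$ form a Poisson process of rate $\theta_{i,s}>0$, and these processes are independent. The model of \cite{cbk} is the case $\theta_{i,s}=\lambda_i|\mathcal C(s)|$. Sums over $s$ range over regions, and $\Theta:=\sum_{i,s}\theta_{i,s}$.

\subsection{Content Caching at BSs}
A configuration $B$ gives each BS at most $K$ contents, where $1\le K<M$. Let $\mathcal B$ be the set of configurations. We write $B(i)$ for the set of BSs holding $i$, and $B_X$ for the restriction of $B$ to $X\subseteq\mathcal N$. We say that $B$ \emph{covers} the pair $(i,s)$ if $s\cap B(i)\ne\emptyset$. A request for a covered pair is a \emph{hit} and is sent to a uniformly chosen BS in $s\cap B(i)$. Any other request is a \emph{miss} and is sent to a uniformly chosen BS in $s$, which downloads the content.

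In a \emph{message-free scheme}, BS~$j$ knows $j$, $M$, $K$ and the time. It observes the times and contents of the requests sent to it, and nothing else. It may delete contents at any moment, but may store a content only when it receives a miss for it. The configuration at time $\tau$ is $R(\tau)$, and $R(0)$ is arbitrary.

\subsection{Cache Hit Rate Maximization Problem}
The hit rate is $h(B):=\sum_{i,s}\theta_{i,s}\mathbf 1\{s\cap B(i)\neq\emptyset\}$, with maximum $h^*$. Since $h$ is monotone, $h^*$ is also the maximum over the full caches considered in \cite{cbk}. We seek to minimize
\[
\Reg(T):=\E\int_0^T\big(h^*-h(R(\tau))\big)\,d\tau .
\]
When the holders of $i$ form the set $S$, BS~$j$ receives misses for $i$ at rate
\[
m_{i,j}(S):=\sum_{s\ni j,\ s\cap S=\emptyset}\frac{\theta_{i,s}}{|s|}.
\]
Put $F_X(B):=\sum_{j\in X}\sum_i m_{i,j}(B(i))$, so that $h=\Theta-F_{\mathcal N}$. For $k\neq j$, the number $w_{j,k}:=m_{1,j}(\emptyset)-m_{1,j}(\{k\})$ is positive if $k\in\Psi(j)$ and zero otherwise. Let $\gamma$ be the smallest positive number among the $w_{j,k}$ and the gaps $h^*-h(B)$. Our bound is stated in terms of
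\begin{equation}\label{eq:Lstar}
L_*:=\big\lceil\max\{100,\ MN2^d,\ \Theta+2,\ 2/\gamma\}\big\rceil ,
\end{equation}
which is unknown to the BSs.

\section{Learning Demand and Cell Topology via Cache Misses}\label{sec:learn}
Time is divided into epochs $r=1,2,\dots$. Epoch $r$ uses the parameters
\[
\ell:=2^r,\qquad n:=\lceil\log_2(r+1)\rceil,\qquad q:=\lceil\ell^{1/8}\rceil,\qquad \sigma:=q^{-1/2}.
\]
Its timetable is written for the indices $1,\dots,n$. A BS with a larger index idles through the epoch, and instructions to nonexistent BSs have no effect. The constants $C,c>0$, the $O(\cdot)$ terms and the meaning of ``large $r$'' depend only on $N,M,K$ and $\theta$. In particular, $n\geq N$ for large $r$.

\subsection{The real cache update rule}
In a \emph{load of length $z$}, certain BSs, the \emph{actors}, each choose a target set of at most $K$ contents. An actor at once deletes everything outside its target. For the next $z$ time units it stores each target content for which it receives a miss. The other BSs are \emph{frozen}: their caches do not change.

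The \emph{target configuration} $A$ consists of the actors' targets and the frozen caches. It may never be reached, since a BS whose cell is covered by others may receive no misses. We therefore track the \emph{residual}
\[
\rho(\tau):=\sum_{(i,s)\text{ covered by }A\text{ but not by }R(\tau)}\theta_{i,s}/|s| .
\]
Every miss rate $m_{i,j}$ under $R(\tau)$ is within $\rho(\tau)$ of its value under $A$, and $0\le h(A)-h(R(\tau))\le N\rho(\tau)$.

A \emph{probe of length $z$} is a load of length $z$ followed by $z$ time units in which all BSs are frozen and count their hits and misses for each content. A count divided by $z$ is a \emph{reading}. Its \emph{mean} is understood conditionally on the history up to the end of the load. In \emph{probe $(i,S)$}, the actors in $S$ have target $\{i\}$ and the other actors have target $\emptyset$.

\begin{proposition}\label{prop:load}
Condition on the history before a load or probe of length $z$, and let $x,y>0$.
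\begin{enumerate}
\item[(a)] The expected integral of $h(A)-h(R(\tau))$ over the load is at most $N$ times the expected number of insertions in it.
\item[(b)] The final residual exceeds $x$ with probability at most $e^{NK-xz/2}$.
\item[(c)] A reading $X$ with mean $\mu$ satisfies $\PP(|\sqrt X-\sqrt\mu|>y)\le2e^{-zy^2}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

A load is \emph{accurate} if its final residual is zero. A probe is \emph{accurate} if its load is accurate and all readings are within $1/(2q)$ of their means. A nonzero residual is at least $\min\theta_{i,s}/N$, and all means are at most $\Theta$. Hence, whatever the past,
\begin{equation}\label{eq:acc}
\PP(\text{a load or probe of length $z$ is not accurate})\le Ce^{-cz/q^2}.
\end{equation}

\subsection{Building a map}
\boxalg{\begin{algorithm}[Survey of length $z$]\label{alg:survey}
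All probes have length $z$.

1) Perform probe $(i,S)$ for all $i\in\mathcal M$ and $S\subseteq\{1,\dots,n\}$. Actor $j$ rounds its miss reading for $i$ to the nearest multiple of $1/q$ in $[0,q]$, obtaining $\hat m_{i,j}(S)$. It sets $\hat w_{j,k}:=\hat m_{1,j}(\emptyset)-\hat m_{1,j}(\{k\})$ and $\hat\Psi(j):=\{j\}\cup\{k:\hat w_{j,k}>\sigma\}$. Its \emph{record} consists of $j$, $\hat\Psi(j)$ and the values $\hat m_{i,j}(S)$ with $S\subseteq\hat\Psi(j)$. Its \emph{list} initially contains only this record.

2) Repeat the following $n$ times for $k=1,\dots,n$. BS~$k$ spells out its list in a fixed format of $O(n2^nM\log(2q))$ bits, using probe $(1,\{k\})$ for a one and probe $(1,\emptyset)$ for a zero. Each actor $j\ne k$ with $k\in\hat\Psi(j)$ decodes a one if its miss reading for content~1 is closer to $\hat m_{1,j}(\{k\})$ than to $\hat m_{1,j}(\emptyset)$. It adds to its list the well-formed records of indices not yet present.
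\end{algorithm}}

From now on, $\hat m_{i,j}(S)$ stands for $\hat m_{i,j}(S\cap\hat\Psi(j))$. A list $H$ of records, with index set $U=U(H)\subseteq\{1,\dots,n\}$, is a \emph{map} if the sets $\hat\Psi(j)$ are the closed neighbourhoods of a connected graph on $U$. For a configuration $a$ of the BSs in $U$, let
\[
f_H(a):=\sum_{j\in U}\sum_i\hat m_{i,j}(a(i)).
\]
The \emph{default} $a^H$ is the first minimizer of $f_H$ in a fixed order, and $O_H:=\{a:f_H(a)\le f_H(a^H)+\sigma\}$. We also define
\begin{equation}\label{eq:g}
\hat g_{i,j}:=\sum_{k\in U}\big(\hat m_{i,k}(\emptyset)-\hat m_{i,k}(\{j\})\big),\qquad
\mathcal S_H:=\{S:S\subseteq\hat\Psi(j)\text{ for some }j\in U\}.
\end{equation}
If $U$ is a component, the misses removed by a single copy of $i$ at $j$ all reappear as hits at $j$. Thus $\hat g_{i,j}$ predicts the hit rate of that copy.

The \emph{level} $L(H)$ is the least integer $L\ge100$ (infinite if there is none) such that:
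\begin{itemize}
\item $\max U\le L$, $M|\mathcal S_H|\le L$, and all $\hat m_{i,j}(S)$ and $\hat g_{i,j}$ are at most $L-1$;
\item $\hat w_{j,k}\ge1/L$ for $j\in U$ and $k\in\hat\Psi(j)\setminus\{j\}$;
\item $f_H(a)\ge f_H(a^H)+1/L$ for all $a\notin O_H$.
\end{itemize}
The map is \emph{admissible} if $L(H)\le n$.

We call a set $D\subseteq\mathcal N$ \emph{screened} if the caches outside $D$ cover every pair $(i,s)$ such that $s$ meets both $D$ and its complement. The miss rates in $D$ are then those of the \emph{subnetwork} formed by $D$ and the regions contained in $D$.

\begin{proposition}\label{prop:survey}
Let $r$ be large. Suppose that a screened set $D$ performs a survey with the other BSs frozen, and that all its probes are accurate. Then all BSs of each component $U$ of the subnetwork end with the same map $H$. This map has index set $U$, the true neighbourhoods of the subnetwork, and entries within $1/q$ of its miss rates. Moreover, $O_H$ is exactly the set of optimal configurations of that component. If $D=\mathcal N$, then $L(H)\le L_*\le n$.
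\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

\section{Testing the Map to Reach Optimality}\label{sec:test}
The placement found in epoch $r$ will be kept for time $e^\ell$. We therefore want it to be wrong with probability at most $e^{-\ell}$, at a cost of $O(\ell)$. By \eqref{eq:acc}, a survey of length $\ell^2$ is safe enough, but it is too expensive. Instead we run a short survey, test its outcome, and use the long survey only where a test fails.

After the short survey, a BS is \emph{confident} if its list is an admissible map, and \emph{doubtful} otherwise. A confident BS that fails a test is doubtful for the rest of the epoch. A \emph{reset} is a load of length $\ell^2$ in which each confident BS targets its part of its default and each doubtful BS targets $\emptyset$.

For $L\geq100$, let $\eta_L:=L^{-6}$ and $z_L:=18L^{13}\ell$. A \emph{level-$L$ probe} has length $z_L$. It is \emph{reliable} if its final residual is at most $\eta_L$ and every reading $X\le L$ is within $\eta_L$ of its mean. Take $y=\eta_L/(3\sqrt L)$ in Proposition~\ref{prop:load}. Then $z_Ly^2=2\ell$, and $|\sqrt X-\sqrt\mu|\le y$ gives $|X-\mu|\le y(2\sqrt L+y)\le\eta_L$. Also $\eta_Lz_L/2\geq 2\ell$. Hence, uniformly in $L$ and in the past,
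\begin{equation}\label{eq:rel}
\PP(\text{a level-$L$ probe is not reliable})\le Ce^{-2\ell}.
\end{equation}

\subsection{Testing agreement}
Waiting in an optimal configuration costs nothing. We can thus afford a separate time slot for every conceivable map.

\boxalg{\begin{algorithm}[Roll call]\label{alg:roll}
There is one slot for each admissible map $H$, in a fixed order. With $L=L(H)$, the slot has $L$ rounds, each consisting of the level-$L$ probes $(1,\emptyset)$ and $(1,\{k\})$, $k\in U$. The actors of a round are the currently confident BSs with map $H$.

Let $X_0$ and $X_k$ be the miss readings of actor $j$ for content~1 in these probes. BS~$j$ becomes doubtful at the end of the round unless $X_0\le L$ and $X_k\le X_0-1/(2L)$ for all $k\in\hat\Psi(j)\setminus\{j\}$.
\end{algorithm}}

\begin{proposition}\label{prop:roll}
Suppose that all probes of a roll call are reliable. If some BS with map $H$ is confident after it, then every index in $U(H)$ belongs to a BS that has map $H$ and was confident before it.
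\end{proposition}
\begin{IEEEproof}
Let $j$ pass a round, and suppose that $k\in\hat\Psi(j)\setminus\{j\}$ is not an actor of that round. Then the real configurations in probes $(1,\emptyset)$ and $(1,\{k\})$ coincide. So $X_0$ and $X_k$ have the same mean, and both are at most $L$. Hence $X_0-X_k\le2\eta_L<1/(2L)$, a contradiction. Thus all neighbours of $j$ in $H$ were actors, and so passed the earlier rounds. The claim follows by induction, since the graph of $H$ is connected and has diameter less than $L$.
\end{IEEEproof}

\subsection{Testing for unseen overlaps}
A group $U$ that overlaps with outsiders attracts additional requests when one of its members stores a content. The next test looks for this surplus. Many outside copies could dilute the surplus arbitrarily, and $N$ is unknown. We prevent this by asking all BSs with index above $L$ to be empty during the checks of level $L$. Each BS does so for finitely many levels only.

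\boxalg{\begin{algorithm}[Balance check]\label{alg:check}
There is one slot for each $(L,u)$ with $100\le L\le n$ and $1\le u\le L$. It consists of $L$ probes of level $L$. Throughout the slot, all BSs with index above $L$ have target $\emptyset$. The confident BSs whose map has $L(H)=L$ and $\min U=u$ perform the probes $(i,S)$, $i\in\mathcal M$, $S\in\mathcal S_H$, in a fixed order, repeating the last one to fill the slot. All other BSs are frozen.

Such a confident BS $j$ becomes doubtful at the end of the slot unless (i) in each probe $(i,S)$ its miss reading for $i$ is within $\eta_L$ of $\hat m_{i,j}(S)$, and (ii) in each probe $(i,\{j\})$ it holds $i$ after the load and its hit reading is within $\eta_L$ of $\hat g_{i,j}$.
\end{algorithm}}

\subsection{Testing ties}
An overlap too small for the balance check may still decide between members of $O_H$. If the map is right, all these members are optimal, so they can be tried for a long time at almost no cost.

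\boxalg{\begin{algorithm}[Audit number $t$]\label{alg:audit}
There is one probe of length $\ell^2$ for each pair $(A,A')$ of configurations of $\{1,\dots,n\}$. A doubtful BS targets its part of $A'$. A confident BS $j$ with map $H$ puts $a:=A_U$ if $A_U\in O_H$ and $a:=a^H$ otherwise, and targets its part of $a$.

BS~$j$ becomes doubtful at the end of the audit unless, in every probe and for every $i$, its miss reading for $i$ is within $(t+1)/q$ of $\hat m_{i,j}(a(i))$.
\end{algorithm}}

\subsection{The complete scheme and its convergence rate}
\boxalg{\begin{algorithm}[Epoch $r$]\label{alg:main}
A reset follows Step~1, every slot and every audit.

1) All BSs perform a survey of length $\sqrt\ell$.

2) Run a roll call, the balance check, audit~1, and a second roll call.

3) Run audits $2,\dots,n+2$.

4) The confident BSs stay frozen. The doubtful BSs perform a fresh survey of length $\ell^2$, and then a load of length $\ell^2$ towards the defaults of their new maps (towards $\emptyset$ if the list is not a map).

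5) All BSs stay frozen for time $e^\ell$.
\end{algorithm}}

The timetable depends only on $r$, $M$ and $K$, and each decision of a BS depends only on its index and its own observations. So Algorithm~\ref{alg:main} is a deterministic message-free scheme.

Let $\mathcal E_r$ be the event that, in epoch $r$, all probes of the roll calls and the balance check are reliable, and all loads and probes of the resets, the audits and Step~4 are accurate. This event puts no condition on Step~1. Call a map \emph{certified} if a BS holding it is confident after Step~2.

\begin{proposition}\label{prop:cert}
Let $n\ge N$ and let $\mathcal E_r$ occur. Let $H$ be certified, with index set $U$ and level $L$.
\begin{enumerate}
\item[(a)] If $A,B\in\mathcal B$, $A_U\notin O_H$ and $B_U=a^H$, then $F_U(A)\ge F_U(B)+1/(2L)$.
\item[(b)] Every optimal configuration $A$ of the whole network has $A_U\in O_H$.
\end{enumerate}
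\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cert}.
\end{IEEEproof}

\begin{theorem}\label{thm:sound}
For large $r$, on the event $\mathcal E_r$, the configuration held in Step~5 has hit rate $h^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sound}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every network as in Section~\ref{sec:model} and every initial configuration, Algorithm~\ref{alg:main} satisfies
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\le300\,\Theta L_*^{16},
\]
and hence
\[
\frac1T\int_0^T\E\big(h(R(\tau))\big)\,d\tau=h^*-O\Big(\frac{\log T}{T}\Big).
\]
The fraction of $[0,T]$ spent in optimal configurations tends to $1$ almost surely, and the number of cache insertions up to time $T$ is at most $(\log\log T)^{O(1)}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
For comparison, \cite[Algorithm~3]{cbk} uses the inverse temperature $\beta_t=\beta_0\log(1+t)$ with $\beta_0N\Delta<1$, where $\Delta$ is the range of $h$ over full caches. An update chooses each of its $\binom MK$ candidates with probability at least $e^{-\beta_t\Delta}/\binom MK\ge(1+t)^{-1/N}/\binom MK$. If the optimum is unique, some candidate is suboptimal. The virtual caches of that algorithm thus have regret $\Omega(T^{1-1/N})$, even when the demand is known.
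\end{remark}

\begin{remark}
For bounded $d$, the coefficient of $\log T$ is polynomial in $N$, $M$, $\Theta$ and $1/\gamma$. We make no such claim for the lower-order terms, which are very large. Computing $a^H$ and $O_H$ takes an exhaustive search, performed $O(\log\log T)$ times per BS. Theorem~\ref{thm:main} identifies the attainable rate; it does not show that the scheme is preferable to Gibbs sampling over short horizons.
\end{remark}

\section{Performance Limit of Message-Free Schemes}\label{sec:lower}
Let $N=M=2$, $K=1$ and $\theta_{i,s}=\lambda_i|\mathcal C(s)|$, with $\lambda_1=2$ and $\lambda_2=1$. The overlap has area $5$, and the private part of cell $j$ has area $\alpha_j$. Networks I, II and III have
\[
(\alpha_1,\alpha_2)=(2,1),\qquad(4,3),\qquad(2,3),
\]
respectively. Each lies in the model of \cite{cbk}, has a private area in both cells, and has a unique optimum. All three start from the same configuration.

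\begin{theorem}\label{thm:lower}
There is an absolute constant $T_0$ such that every message-free scheme satisfies
\[
\Reg_{\rm I}(T)+\Reg_{\rm II}(T)+\Reg_{\rm III}(T)\ge\frac{\log T}{6000}\qquad\text{for all }T\ge T_0 .
\]
This remains true if BS~$j$ is told $\alpha_j$ and the description of the three networks, if the BSs share random bits, and if they may store any content at any time.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
BSs so informed could exchange $\alpha_1$ and $\alpha_2$ in one message each, and would then have bounded regret by Proposition~\ref{prop:load}(a). In this example the logarithm is caused solely by the absence of messages.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that indexed, synchronized BSs under stationary Poisson demand and uniform routing can learn an exactly optimal placement with regret $O(\log T)$. They need no messages and no knowledge of the size or topology of the network, and this order cannot be improved without messages. Several questions remain: (i) Can the indices or the common clock be dispensed with? (ii) What is the best coefficient of $\log T$? (iii) Can a scheme with short transients achieve the same order? (iv) What is attainable when the demand changes over time?

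\appendices
\section{Proofs of Propositions~\ref{prop:load} and~\ref{prop:survey}}\label{app:learn}
We use the following standard fact \cite[Chapter~VI]{bremaud}. Let a point process with finitely many types $e$ have bounded predictable intensities $\nu_e$, and let $\phi_e$ be bounded positive predictable processes. Over a finite time interval, the variable
\begin{equation}\label{eq:Z}
Z(\phi):=\prod_{\text{points }(\tau,e)}\phi_e(\tau)\ \exp\Big(-\int\sum_e(\phi_e-1)\nu_e\,d\tau\Big)
\end{equation}
has mean one. If $\nu$ and $\phi$ are functions of the history of the process, then $Z(\phi)$ is the likelihood ratio of the law with intensities $\phi_e\nu_e$.

\emph{Proof of Proposition~\ref{prop:load}.}
If $(i,s)$ is covered by $A$ but not by $R(\tau)$, some actor in $s$ is waiting for $i$. A request for this pair is a miss and reaches that actor with probability $1/|s|$. So insertions occur with intensity at least $\rho(\tau)$, which gives (a).

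There are at most $NK$ insertions, and $\rho$ is nonincreasing during the load. Apply \eqref{eq:Z} to the insertion process with $\phi=1/e$. If the final residual exceeds $x$, then $Z(\phi)\ge e^{-NK+xz/2}$. Markov's inequality gives (b).

The count $zX$ is Poisson with mean $b=z\mu$; the case $b=0$ is trivial. The Chernoff exponent for a deviation to the value $v$, on either side, is $v\log(v/b)-v+b$. Since $\log(v/b)\ge2(1-\sqrt{b/v})$, this is at least $(\sqrt v-\sqrt b)^2$. This gives (c).

\emph{Proof of Proposition~\ref{prop:survey}.}
All true quantities here refer to the subnetwork. There are finitely many subnetworks, so one threshold on $r$ serves for all of them.

For $q>\Theta+1$, each $\hat m_{i,j}(S)$ is within $1/q$ of the truth, so $|\hat w_{j,k}-w_{j,k}|\le2/q$. Here $w_{j,k}=0$ for $k\notin D$. Since $\sigma\to0$ and $q\sigma\to\infty$, we get $\hat\Psi(j)=\Psi(j)$. Also $m_{i,j}(S)$ depends only on $S\cap\Psi(j)$, so truncating the table preserves its accuracy.

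In Step~2 of the survey, a reading is within $3/(2q)$ of the entry for the transmitted bit. The two entries differ by more than $\sigma>3/q$. Hence all bits are decoded correctly, and after $n\ge N$ repetitions every BS has exactly the records of its component.

It follows that $|f_H-F_U|\le MN/q$. For large $r$ we have $2MN/q<\sigma$, while $\sigma+2MN/q$ is below every positive optimality gap of $F_U$. So $O_H$ is the set of minimizers of $F_U$.

Finally let $D=\mathcal N$. Then $|\mathcal S_H|\le N2^d$, and $\hat g_{i,j}$ is within $2N/q$ of $\sum_{s\ni j}\theta_{i,s}\le\Theta$. The numbers $\hat w_{j,k}$ on edges, and the gaps of $f_H$ outside $O_H$, are at least $\gamma-2MN/q\ge\gamma/2$. Comparison with \eqref{eq:Lstar} gives $L(H)\le L_*$.

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
Write $\eta=\eta_L$ and $u=\min U$. By Proposition~\ref{prop:roll} for the second roll call, all BSs of $U$ hold $H$ and passed the balance check. Suppose that a confident BS entered the check with a map $H'$ having $\min U(H')=u$. By Proposition~\ref{prop:roll} for the first roll call, BS~$u$ holds $H'$, so $H'=H$. Hence, in slot $(L,u)$, every BS outside $U$ is frozen or empty.

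Fix $i\in\mathcal M$ and $j\in U$. The set $J$ of holders of $i$ outside $U$ is constant during the slot, and $J\subseteq\{1,\dots,L\}$. Each tested reading is within $\eta$ of a map value, and so is at most $L$. By reliability, its mean is within $2\eta$ of that map value.

\emph{Step 1: little demand is shared with outsiders.} Put
\[
x_{i,j}:=\sum_{s\ni j,\ s\not\subseteq U}\theta_{i,s}.
\]
In probes $(i,\emptyset)$ and $(i,\{j\})$, the real holders of $i$ are exactly $J$ and $J\cup\{j\}$. Let $Y_0$ and $Y_1$ be the corresponding total rates of requests for $i$, hits and misses together, that are sent to $U$. By \eqref{eq:g}, the map predicts $Y_1=Y_0$. The difference involves $2|U|+1$ tested means, so
\[
Y_1-Y_0\le(2|U|+1)\,2\eta\le5L\eta .
\]
Now compare the share of each region's requests that $U$ receives in the two probes. It does not change if $j\notin s$ or $s\subseteq U$. For the remaining regions there are two cases.
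\begin{itemize}
\item If $s\cap J=\emptyset$, the share rises from $|s\cap U|/|s|\le L/(L+1)$ to $1$.
\item If $s\cap J\ne\emptyset$, it rises from $0$ to $1/(1+|s\cap J|)\ge1/(L+1)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:x}
x_{i,j}\le(L+1)(Y_1-Y_0)\le6L^2\eta .
\end{equation}

\emph{Step 2: the map is uniformly accurate.} Let $m^U(S)$ be the sum defining $m_{i,j}(S)$, restricted to regions $s\subseteq U$. It depends only on $S\cap U$, and $0\le m_{i,j}(S)-m^U(S)\le x_{i,j}$ for all $S\subseteq\mathcal N$.

For $S\in\mathcal S_H$, the mean miss reading of $j$ in probe $(i,S)$ is within $\eta$ of $m_{i,j}(S\cup J)$, because the residual is at most $\eta$. Hence
\[
|\hat m_{i,j}(S)-m^U(S)|\le3\eta+x_{i,j}\le7L^2\eta=:b\qquad(S\in\mathcal S_H).
\]
For $k\in U\setminus\hat\Psi(j)$ we have $\{k\}\in\mathcal S_H$ and $\hat m_{i,j}(\{k\})=\hat m_{i,j}(\emptyset)$. So, for any $S\subseteq\mathcal N$,
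\[
0\le m^U(S\cap\hat\Psi(j))-m^U(S)\le\sum_{k\in U\setminus\hat\Psi(j)}\big(m^U(\emptyset)-m^U(\{k\})\big)\le2b(L-1).
\]
Since $S\cap\hat\Psi(j)\in\mathcal S_H$, these bounds give
\[
|\hat m_{i,j}(S)-m_{i,j}(S)|\le b+2b(L-1)+x_{i,j}\le2Lb=14L^{-3}.
\]
There are $M|U|\le M|\mathcal S_H|\le L$ pairs $(i,j)$, and $L\ge100$. Summing the last bound and \eqref{eq:x} over them yields
\begin{equation}\label{eq:sum}
|f_H(A_U)-F_U(A)|\le\frac1{4L}\quad\text{for all }A\in\mathcal B,\qquad\quad \sum_{i}\sum_{j\in U}x_{i,j}\le\frac1{4L}.
\end{equation}

\emph{Step 3: conclusion.} Part (a) follows from \eqref{eq:sum} and the definition of the level. For (b), suppose that $A_U\notin O_H$, and replace $A_U$ by $a^H$. By (a), the miss rate inside $U$ falls by at least $1/(2L)$. Outside $U$ it changes only through regions that meet both $U$ and its complement, so it rises by at most $1/(4L)$. Thus $A$ is not optimal.

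\section{Proof of Theorem~\ref{thm:sound}}\label{app:sound}
The numbers $m_{i,j}(S)$ and $F_X(B)$ form a finite set determined by the network. Since $\sigma+n/q\to0$, any two of them that differ by $O(\sigma+n/q)$ are equal when $r$ is large. We refer to this as \emph{discreteness}.

Let $W$ be the set of BSs that are confident after Step~3 of Algorithm~\ref{alg:main}, and let $D:=\mathcal N\setminus W$. Let $\mathcal H$ be the set of maps held in $W$. These maps are certified, and their index sets are disjoint by Proposition~\ref{prop:roll}. The index sets cover $W$, but they may also meet $D$. Put
\[
\mathcal A:=\{A\in\mathcal B:A_{U(H)}\in O_H\text{ for all }H\in\mathcal H\}.
\]
By Proposition~\ref{prop:cert}(b), $\mathcal A$ contains every optimal configuration.

\emph{Step 1: the ties in a certified map are exact.} Consider a probe $(A,A')$ of audit~1 with $A_{U(H)}=a^H$ for all $H\in\mathcal H$. Let $B^0$ be its target configuration. All BSs in these index sets were confident during audit~1 and passed it. In particular, $B^0_{U(H)}=a^H$, and $B^0\in\mathcal A$.

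Fix $H\in\mathcal H$ with index set $U$. For $a\in O_H$, let $B^a\in\mathcal A$ be obtained from $B^0$ by putting $a$ on $U$. By the first roll call, every other map held by a confident BS during audit~1 has an index set disjoint from $U$. So changing $A_U$ to $a$ gives a probe with target configuration $B^a$. This probe is accurate and all of $U$ passed, whence $F_U(B^a)=f_H(a)+O(1/q)$. As $f_H$ varies by at most $\sigma$ on $O_H$, discreteness gives
\begin{equation}\label{eq:tie}
F_U(B^a)=F_U(B^0)\qquad\text{for all }a\in O_H .
\end{equation}

\emph{Step 2: $W$ and $D$ decouple.} Among the $n+1>N$ audits $2,\dots,n+2$, at least one creates no new doubtful BS. The next audit, if any, has the same target configurations. Its miss readings differ from the previous ones by at most $1/q$, and its tolerance is larger by $1/q$. So it creates no new doubtful BS either. By induction, the confident set during the last audit is $W$, and all of $W$ passes.

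For $A\in\mathcal A$ and $A'\in\mathcal B$, the last audit contains a probe with target configuration $(A_W,A'_D)$. For $j\in W\cap U(H)$, the miss rate of $j$ for $i$ under this configuration is within $(n+4)/q$ of $\hat m_{i,j}(A(i))$. Discreteness gives:
\begin{itemize}
\item[(P1)] As $A$ ranges over $\mathcal A$ and $A'$ over $\mathcal B$, the miss rates of $j\in W\cap U(H)$ under $(A_W,A'_D)$ depend only on $A_{U(H)}$.
\end{itemize}
This implies:
\begin{itemize}
\item[(P2)] For $A\in\mathcal A$, the caches $A_W$ cover every pair $(i,s)$ such that $s$ meets both $W$ and $D$.
\end{itemize}
Indeed, suppose that such a pair is not covered by $A_W$. Start with $D$ empty and give $i$ to one BS in $s\cap D$. This strictly lowers the miss rate for $i$ at a BS in $s\cap W$, contrary to (P1).

By (P2), the miss rates in $D$ under $(A_W,A'_D)$ are those of the subnetwork on $D$, and depend only on $A'_D$. Call their sum $G(A'_D)$. Together with (P1), this gives
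\begin{equation}\label{eq:split}
F_{\mathcal N}(A_W,A'_D)=F_W(A)+G(A'_D)\qquad(A\in\mathcal A,\ A'\in\mathcal B).
\end{equation}

\emph{Step 3: the defaults are best for $W$.} Fix $H\in\mathcal H$ with index set $U$, and $a\in O_H$. We claim that $F_{U\cap W}(B^a)\ge F_{U\cap W}(B^0)$. Let $B:=(B^a_W,B^0_D)$, which agrees with $B^0$ outside $U$. By (P1) and (P2),
\[
F_{U\cap W}(B)=F_{U\cap W}(B^a),\qquad F_{U\cap D}(B)=F_{U\cap D}(B^0).
\]
If the claim failed, we would have $F_U(B)<F_U(B^0)$. This contradicts Proposition~\ref{prop:cert}(a) if $B_U\notin O_H$, and it contradicts \eqref{eq:tie} if $B_U\in O_H$.

Summing the claim over $H$ and using (P1), we get $F_W(A)\ge F_W(B^0)$ for all $A\in\mathcal A$. Taking $A=A'$ optimal in \eqref{eq:split} gives
\[
\min_{\mathcal B}F_{\mathcal N}\ge F_W(B^0)+\min G .
\]
Hence $(B^0_W,A'_D)$ is optimal whenever $A'_D$ minimizes $G$.

\emph{Step 4: the doubtful BSs minimize $G$.} The last reset is accurate and leaves $D$ empty. After it, the real caches of $W$ cover the same pairs as $B^0_W$, so $D$ is screened by (P2). By Proposition~\ref{prop:survey}, the defaults from the second survey form a minimizer $A'_D$ of $G$. The final load is accurate. So the real configuration covers the same pairs as $(B^0_W,A'_D)$, and its hit rate is $h^*$.

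\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Every epoch has a finite deterministic length, so it suffices to consider large $r$.

\emph{Counting.} Since $2^n\le2(r+1)$ and $\log q=O(r)$, the number of maps is at most
\[
2^{n+n^2}(q^2+1)^{Mn2^n}=e^{O(r^3)}.
\]
Thus Steps~1--4 last $e^{O(r^3)}$ time units and contain $e^{O(r^3)}$ loads.

A BS acts in at most one slot of each roll call. The surveys, the balance check and the audits contain $r^{O(1)}$ probes in total. So each BS changes its chosen target $r^{O(1)}$ times per epoch, and it makes at most $K$ insertions between two changes. Hence the epoch contains $r^{O(1)}$ insertions.

Let $\mathcal G_r$ be the event that all loads and probes of epoch $r$ are accurate. All lengths are at least $\sqrt\ell$, and $q^2\le4\ell^{1/4}$. Union bounds using \eqref{eq:acc} and \eqref{eq:rel} give
\begin{equation}\label{eq:prob}
\PP(\mathcal G_r^c)\le e^{O(r^3)-c\ell^{1/4}},\qquad
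\PP(\mathcal E_r^c)\le e^{O(r^3)}\big(e^{-2\ell}+e^{-c\ell^{7/4}}\big).
\end{equation}
Recall that $\ell=2^r$. By Theorem~\ref{thm:sound}, Step~5 contributes at most $\Theta e^\ell\,\PP(\mathcal E_r^c)=o(1)$ to the regret. Steps~1--4 contribute at most $\Theta e^{O(r^3)}\PP(\mathcal G_r^c)=o(1)$ on $\mathcal G_r^c$.

\emph{On $\mathcal G_r$, nobody becomes doubtful.} By Proposition~\ref{prop:survey}, each component leaves Step~1 with a common admissible map of level $L\le L_*$. As long as all BSs are confident, every tested miss reading is within $3/(2q)$ of its map value. This passes the audits, and it passes the roll calls because $3/q\le1/(2L_*)$.

In probe $(i,\{j\})$ of the balance check, BS~$j$ is the only member of its component with target $\{i\}$. The residual ends at zero and $j$ lies in some region, so $j$ holds $i$. Its hit reading has mean $\sum_{s\ni j}\theta_{i,s}$, and is therefore within $(2N+1)/q$ of $\hat g_{i,j}$. Since $(2N+1)/q\le L_*^{-6}$, the check is passed as well.

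\emph{The cost of Steps~1--4 on $\mathcal G_r$.} The target configuration can be suboptimal only during:
\begin{itemize}
\item Step~1, which lasts $r^{O(1)}\sqrt\ell=o(\ell)$;
\item at most $2N$ roll call slots, each lasting at most $2L_*(L_*+1)z_{L_*}$;
\item the check slots with $L\le L_*$, of which there are at most $L_*^2$, each lasting at most $2L_*z_{L_*}$.
\end{itemize}
Indeed, no BS acts in the other slots or in Step~4, because $N\le L_*$ and nobody is doubtful. In the resets and audits each component targets a member of $O_H$, which is optimal by Proposition~\ref{prop:survey}. As $N\le L_*/4$, the listed periods last at most
\[
4L_*^3z_{L_*}+o(\ell)=72L_*^{16}\ell+o(\ell).
\]
Outside these periods, hits are lost only while a load with an optimal target is in progress. By Proposition~\ref{prop:load}(a) and the bound on insertions, such losses have total expectation $r^{O(1)}=o(\ell)$.

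\emph{Summation.} Epoch $r$ thus contributes at most $(72\,\Theta L_*^{16}+o(1))2^r$ to the regret. If $T$ falls in epoch $r\ge2$, then $T\ge\exp(2^{r-1})$, so $\sum_{r'\le r}2^{r'}\le4\log T$. This proves the regret bound. It also shows that $r=O(\log\log T)$, which gives the bound on insertions.

By \eqref{eq:prob} and the Borel--Cantelli lemma, almost surely $\mathcal E_r$ occurs for all large $r$, and then Step~5 is optimal. The time spent in Steps~1--4 before $T$ is $\exp(O((\log\log T)^3))=o(T)$. This proves the almost sure statement.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We prove the bound for deterministic schemes with an absolute $T_0$. Conditioning on all random bits and averaging then gives the general case. The cache of BS~$j$ is now a function of $\alpha_j$, the time and its own request history.

Write $(i,i')$ for the configuration in which BS~1 holds $i$ and BS~2 holds $i'$. Then
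\[
h(1,2)=2\alpha_1+\alpha_2+15,\quad h(2,1)=\alpha_1+2\alpha_2+15,\quad h(1,1)=2\alpha_1+2\alpha_2+10,
\]
and all other configurations are worse than $(1,1)$. So the unique optimum is $(1,2)$ in networks I and II, and $(2,1)$ in network III. Every other configuration loses at least one hit per unit time.

Let $D_j$ be the time in $[0,T]$ during which BS~$j$ does not hold content $j$. Put
\[
x:=2\big(\Reg_{\rm I}(T)+\Reg_{\rm II}(T)\big),\qquad E:=\{D_1\le x\}\cap\{D_2\le x\}.
\]
By Markov's inequality, $E$ has probability at least $1/2$ in networks I and II.

Fix a network, and let $P$ be the joint law of the two request histories on $[0,T]$. Let $Q_j^{\alpha_j}$ be the law of the history of BS~$j$ when the other BS, say $k$, permanently holds content $k$. This law does not depend on $\alpha_k$. Put $Q:=Q_1^{\alpha_1}\otimes Q_2^{\alpha_2}$.

Under either law, BS~$j$ receives requests for $i$ with intensity $\lambda_i(\alpha_j+5p)$ for some $p\in\{0,\frac12,1\}$. Denote the four intensities by $\mu_e$ under $P$ and by $\nu_e$ under $Q$. They agree whenever the configuration is $(1,2)$, and at all times
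\[
\chi:=\sum_e\frac{(\mu_e-\nu_e)^2}{\nu_e}\le2\cdot25(\lambda_1+\lambda_2)=150 .
\]
Hence $\int_0^T\chi\,d\tau\le300x$ on $E$. With $\phi_e=\mu_e/\nu_e$, formula \eqref{eq:Z} gives $dP/dQ=Z(\phi)$ and
\[
Z(\phi)^2=Z(\phi^2)\exp\Big(\int_0^T\chi\,d\tau\Big).
\]
So $\E_Q(Z(\phi)^2\mathbf 1_E)\le e^{300x}$. The Cauchy--Schwarz inequality, and the same argument with $P$ and $Q$ exchanged, yield
\begin{equation}\label{eq:cs}
P(E)^2\le e^{300x}Q(E),\qquad Q(E)^2\le e^{300x}P(E).
\end{equation}

Applying the first inequality in networks I and II, respectively, gives
\[
Q_1^{2}(D_1\le x)\ge\tfrac14e^{-300x},\qquad Q_2^{3}(D_2\le x)\ge\tfrac14e^{-300x}.
\]
In network III we have $Q=Q_1^2\otimes Q_2^3$, so $Q(E)\ge e^{-600x}/16$. The second inequality in \eqref{eq:cs} then gives $P(E)\ge e^{-1500x}/256$. On $E$, BS~1 holds content~1 for at least $T-x$ time units, which is suboptimal in network III. Therefore
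\[
\Reg_{\rm III}(T)\ge\frac{T-x}{256}\,e^{-1500x}.
\]
If $x\ge(\log T)/3000$, the theorem follows from the definition of $x$. Otherwise the last bound is at least $(T-\log T)/(256\sqrt T)$, which exceeds $\log T$ for all $T$ beyond an absolute constant.

\end{document}
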